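\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Xs}{\mathcal{X}^{*}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Convergence Proof for Straggler-Robust Distributed
Optimization with Coded Gradients}
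\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameter server networks have to make progress while some of their workers
are slow or silent. In the SRDO algorithm of Atallah, Rahnavard and Enyioha,
each server decodes a gradient from delayed coded messages, takes a step, and
averages with its neighbors. Their main theorem asserts that, for smooth
convex objectives, all servers converge almost surely to one minimizer. We
give a short proof in which one scalar recursion controls both the delays and
the disagreement between servers, and one supermartingale inequality does the
rest. The proof has no case distinction and uses no gradient bound, strong
convexity, double stochasticity or monotonicity of the stepsizes. As printed,
the theorem has two contradictory hypotheses, so we delete one of them. We
then determine exactly when its conclusion holds: the sampling of the data
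partitions must be unbiased at the solution. This is automatic if the
partitions share a minimizer or are sampled equally often.
\end{abstract}

\section{Introduction}

Large convex programs are commonly split among many machines, and a few slow
machines, called \emph{stragglers}, can then hold up the entire computation.
Tandon et al.~\cite{tandon} showed how coded redundancy lets a server recover
a gradient without waiting for them. Atallah, Rahnavard and
Enyioha~\cite{are20} combined this coding with stale gradients and averaging
among several servers in their \emph{Straggler-Robust Distributed
Optimization} (SRDO) algorithm; see also the sequel~\cite{are21}. Their main
theorem, stated in four cases as Propositions 1, 2, 5 and 6 of~\cite{are20},
is that all servers converge almost surely to the same optimal point.

The argument in~\cite{are20} takes eleven lemmas and two auxiliary
propositions. It is modeled on that of Lee and Nedi\'c~\cite{leenedic}, who
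treat feasibility, consensus and optimality in turn and assume bounded
gradients on the feasible set. Without a gradient bound these stages become
entangled, since the disagreement depends on the size of the iterates and
vice versa. For a related method, Li et al.~\cite{lifufu} separate them by a
preliminary growth estimate, under additional stepsize conditions. We avoid
the stages altogether by using the Lyapunov function
\[
\|\by_k-\bz\|^2+u_k^2 ,
\]
where $\by_k$ is a weighted average of the servers' estimates, $\bz$ is a
minimizer, and $u_k$ is a discounted sum of past step lengths. Boundedness,
consensus and optimality all follow from one inequality for this function.

The ingredients are known. The average $\by_k$, and the bound on disagreement
by discounted step lengths, go back to Tsitsiklis, Bertsekas and
Athans~\cite{tba}. Past step lengths appear in the Lyapunov functions of Hannah
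and Yin~\cite{hannahyin} for asynchronous iterations, and of Zhu et
al.~\cite{zhu} for incremental methods. Alghunaim~\cite{alghunaim} obtains a
one-step Lyapunov inequality for gradient tracking over doubly stochastic
networks by constructing a time-varying quadratic norm. Our contribution is
the observation that for SRDO the single term $u_k^2$ absorbs the decoding
error, the delays and the time-varying network together.

The statement in~\cite{are20} needs a repair before it has content, because no
weight matrix satisfies its hypotheses. We make no use of this vacuity.
Remarks~\ref{rem:column}--\ref{rem:model} say how our setting corresponds to
the printed one, and Remark~\ref{rem:cover} accounts for each of the four
cases. In particular, the repaired Propositions 5 and 6 of~\cite{are20} are
false for some sampling probabilities, and we prove them in every instance in
which they are true.

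\section{Problem Setup}

Servers indexed by $V=\{1,\dots,n\}$ seek to solve
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^N} f(\bx),\qquad f=\sum_{\iota=1}^{p}f^{(\iota)} .
\end{equation}
Each \emph{partition} $f^{(\iota)}$ is held by one or more groups of workers,
its \emph{replicas}. A replica divides it into finitely many pieces,
$f^{(\iota)}=\sum_l f^{(\iota)}_l$.

Server $i$ starts at an arbitrary random vector $\bv_i(0)$. At iteration $k$
it pushes $\bv_i(k)$ to some workers, pulls a decoded gradient $\bg_i(k)$ from
a random partition $\iota_i(k)$, and computes
\begin{equation}\label{eq:srdo}
\bx_i(k+1)=\bv_i(k)-\alpha_k\bg_i(k),\qquad
\bv_i(k+1)=\sum_{j=1}^{n}[\bW(k+1)]_{ij}\,\bx_j(k+1).
\end{equation}
The vector $\bg_i(k)$ is specified in Section~\ref{sec:algorithm}. A failed
pull is recorded as $\iota_i(k)=0$, with $\bg_i(k)=0$ and $f^{(0)}=0$. We write
$\cF_k$ for the $\sigma$-algebra generated by the history before the pulls of
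iteration $k$.

\subsection{Assumptions}

\begin{assumption}[Functions]\label{A1}
Each $f^{(\iota)}$ is convex. All $f^{(\iota)}$ and $f^{(\iota)}_l$ have
$L$-Lipschitz gradients on $\R^N$. The solution set $\Xs$ of
\eqref{eq:problem} is nonempty.
\end{assumption}

\begin{assumption}[Weights]\label{A2}
The matrices $\bW(k)$ are deterministic and row stochastic. There are an
integer $Q\ge1$ and a number $\delta\in(0,1)$ such that every product
$\bW(t+Q)\cdots\bW(t+1)$ has a column whose entries are all at least $\delta$.
\end{assumption}

\begin{assumption}[Delays]\label{A3}
Every coded gradient used at iteration $k$ was evaluated at a point of
\[
S_k=\{\bv_q(t):\ q\in V,\ \max(0,k-H)\le t\le k\},
\]
where $H$ is a fixed integer.
\end{assumption}

\begin{assumption}[Sampling]\label{A4}
There are constants $\gamma_0,\dots,\gamma_p$ with
$\Pr\{\iota_i(k)=\iota\mid\cF_k\}=\gamma_\iota$ for all $i$, $k$ and $\iota$.
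\end{assumption}

\begin{assumption}[Stepsizes]\label{A5}
The stepsizes $\alpha_k>0$ are deterministic, $\sum_k\alpha_k=\infty$, and
$\sum_k\alpha_k^2<\infty$.
\end{assumption}

The servers need not sample independently of one another. The delays and the
stragglers may depend on the past and on the current samples.

\begin{remark}[The deleted hypothesis]\label{rem:column}
Assumption 2 of~\cite{are20} asks for row sums equal to $1$ and column sums at
most $1-\mu$, where $\mu>0$. Adding all entries gives $n\le(1-\mu)n$, which is
impossible. The column condition is the one that must go. By itself it gives
$\sum_i\|\bv_i(k)\|\le(1-\mu)\sum_i\|\bx_i(k)\|$, so that a common limit could
only be the origin. The same objection applies to~\cite{are21}, where rows and
columns both sum to $1-\mu$.
\end{remark}

\begin{remark}[The other hypotheses]\label{rem:other}
In~\cite{are20} the weights are required to allow consensus, but this is not
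defined. Assumption~\ref{A2} says precisely that repeated averaging reaches
consensus uniformly in the starting time. One direction is
Lemma~\ref{lem:mix} below. For the other, a stochastic matrix whose rows agree
entrywise to within $1/(2n)$ has a column bounded below by $1/(2n)$.
Example~\ref{ex:slow} shows that uniformity cannot simply be omitted.

Assumption~\ref{A2} is also weaker than the conditions of~\cite{leenedic},
whose consensus lemma is invoked in~\cite{are20}. There the diagonals are
positive, positive entries are at least $\nu\in(0,1)$, and the links of any
$Q_0$ consecutive iterations form a strongly connected graph. The set of
servers reached from server $1$ then grows every $Q_0$ iterations until it is
$V$, so $Q=nQ_0$ and $\delta=\nu^Q$ will do.

Smoothness of the pieces $f_l^{(\iota)}$ is used in the appendix
of~\cite{are20} and is assumed explicitly in~\cite{are21}. The conditional form
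of Assumption~\ref{A4} is the one used in the proofs of~\cite{are20}. We do not
need the set of bounded gradients introduced there.
\end{remark}

\section{Main Algorithm: The Decoded Gradient of SRDO}\label{sec:algorithm}

Each replica uses a gradient code~\cite{tandon}, that is, matrices $\mathbf A$
and $\mathbf B$ such that every entry of $\mathbf{AB}$ is $1$. Its $j$th worker
returns $\sum_l \mathbf B_{jl}\nabla f^{(\iota)}_l(\bw_j)$, where
$\bw_j\in S_k$ is the estimate that this worker received. Suppose that server
$i$ reaches partition $\iota=\iota_i(k)\ge1$, holds messages from a set
$\Gamma$ of workers, and selects a row $(a_j)$ of $\mathbf A$. Following
equation (6) of~\cite{are20}, we take
\begin{equation}\label{eq:decoded}
\bg_i(k)=\nabla f^{(\iota)}(\bv_i(k))
+\sum_{j\in\Gamma}a_j\sum_l\mathbf B_{jl}
\Big(\nabla f^{(\iota)}_l(\bw_j)-\nabla f^{(\iota)}_l(\bv_i(k))\Big).
\end{equation}

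Let $c$ be the largest value of $\sum_{j,l}|a_j\mathbf B_{jl}|$ over the
finitely many replicas and rows, and let $M=L(1+2c)$. Applying the Lipschitz
condition to each term of \eqref{eq:decoded} gives
\begin{equation}\label{eq:error}
\|\bg_i(k)-\nabla f^{(\iota_i(k))}(\by)\|\le M\max_{\bw\in S_k}\|\bw-\by\|
\qquad\text{for all }\by\in\R^N .
\end{equation}
This also holds for a failed pull, and it is all that we use about the code.

\subsection{The Three Straggler Scenarios}

\begin{remark}\label{rem:model}
The analysis in~\cite{are20} adopts \eqref{eq:decoded} for all three of its
straggler schemes, and we likewise allow every set $\Gamma$. If $\Gamma$
contains the support of $(a_j)$, the terms at $\bv_i(k)$ cancel and
\eqref{eq:decoded} is exactly the decoded combination of the messages. This
covers a tolerated number of stragglers (Scheme 1), and any number of
stragglers when stored messages fill the gaps (Scheme 3). If the missing
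messages are just omitted, as in the verbal description of Scheme 2, the
resulting vector need not equal \eqref{eq:decoded}. For that procedure
convergence can fail; see Example~\ref{ex:drop}.
\end{remark}

\section{Theoretical Analysis Background}

\subsection{Supermartingale Convergence}

The only result that we quote without proof is the following.

\begin{thm}[Robbins and Siegmund~\cite{rs}]\label{thm:rs}
Let $\Lambda_k,\beta_k,\xi_k,\zeta_k$ be nonnegative $\cF_k$-measurable random
variables with
\[
\E[\Lambda_{k+1}\mid\cF_k]\le(1+\beta_k)\Lambda_k+\xi_k-\zeta_k
\qquad(k\ge0).
\]
Almost surely on the event $\{\sum_k\beta_k<\infty,\ \sum_k\xi_k<\infty\}$,
the sequence $\Lambda_k$ has a finite limit and $\sum_k\zeta_k<\infty$.
\end{thm}

\subsection{Products of the Weight Matrices}

Put $\Phi(k,t)=\bW(k)\cdots\bW(t+1)$ for $k>t$, $\Phi(t,t)=\mathbf I$, and
$\Phi(k,t)=0$ for $k<t$. Let $\|\cdot\|_\infty$ denote the largest absolute
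row sum, and let $\rho=(1-\delta)^{1/Q}\in(0,1)$. The next fact is classical
(see~\cite{seneta}); its short proof is in the Appendix.

\begin{lem}\label{lem:mix}
Under Assumption~\ref{A2} there are deterministic probability vectors $\pi(t)$
such that, for all $k,t\ge0$,
\[
\pi(t+1)^T\bW(t+1)=\pi(t)^T,\qquad
\|\Phi(k,t)-\one\pi(t)^T\|_\infty\le2\rho^{\,k-t-Q}.
\]
\end{lem}

\section{Convergence Analysis for SRDO}

Assumptions~\ref{A1}--\ref{A5} are in force throughout this section. By
conditioning on the events $\{\max_i\|\bv_i(0)\|\le R\}\in\cF_0$ and letting
$R\to\infty$, we may suppose that the initial vectors are bounded. Each
iterate is then a bounded random variable, so all expectations below exist.

Let $\bv(k)$ and $\bg(k)$ be the matrices with rows $\bv_i(k)^T$ and
$\bg_i(k)^T$. Write $|\mathbf Z|$ for the largest Euclidean norm of a row of
$\mathbf Z$, so that $|\bP\mathbf Z|\le\|\bP\|_\infty|\mathbf Z|$.

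\begin{define}
The sampled objective, the weighted average and the discounted path length are
\[
F=\sum_{\iota=1}^{p}\gamma_\iota f^{(\iota)},\qquad
\by_k=\sum_{i=1}^{n}\pi_i(k)\bv_i(k),\qquad
u_0=|\bv(0)|,\quad u_{k+1}=\rho u_k+\alpha_k|\bg(k)| .
\]
\end{define}

Both $\by_k$ and $u_k$ are $\cF_k$-measurable. By \eqref{eq:srdo} and
Lemma~\ref{lem:mix},
\begin{equation}\label{eq:y}
\by_{k+1}=\by_k-\alpha_k\sum_{i=1}^{n}\pi_i(k)\bg_i(k).
\end{equation}

\begin{lem}\label{lem:window}
Every $\bw\in S_k$ satisfies $\|\bw-\by_k\|\le2\rho^{-Q-H}u_k$.
\end{lem}

\begin{proof}
Put $\be(0)=\bv(0)$ and $\be(s+1)=-\alpha_s\bW(s+1)\bg(s)$, so that
$\bv(s+1)=\bW(s+1)\bv(s)+\be(s+1)$. Unrolling the recursions for $\bv$, $\by$
and $u$ gives, for $0\le t\le k$,
\[
\bv(t)=\sum_{s=0}^{k}\Phi(t,s)\be(s),\qquad
\by_k^T=\sum_{s=0}^{k}\pi(s)^T\be(s),\qquad
u_k\ge\sum_{s=0}^{k}\rho^{k-s}|\be(s)| .
\]
If also $t\ge k-H$, Lemma~\ref{lem:mix} yields
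\[
|\bv(t)-\one\by_k^T|\le\sum_{s=0}^{k}2\rho^{\,t-s-Q}|\be(s)|
\le2\rho^{-Q-H}u_k .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:descent}
For each $\bz\in\R^N$ there is a constant $C$ such that
$\Lambda_k=\|\by_k-\bz\|^2+u_k^2$ satisfies, for all $k\ge0$,
\begin{equation}\label{eq:descent}
\E[\Lambda_{k+1}\mid\cF_k]\le\Lambda_k+C\alpha_k^2(1+\Lambda_k)
-2\alpha_k\big(F(\by_k)-F(\bz)\big)-\frac{1-\rho}{2}u_k^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $r_k=\|\by_k-\bz\|$, $K=2M\rho^{-Q-H}$,
$G=\max_\iota\|\nabla f^{(\iota)}(\bz)\|$ and $C_1=G^2+L^2+K^2$. By
\eqref{eq:error} and Lemma~\ref{lem:window}, the vector $\bg_i(k)$ lies within
$Ku_k$ of $\nabla f^{(\iota_i(k))}(\by_k)$. The latter has conditional mean
$\nabla F(\by_k)$ and norm at most $G+Lr_k$. Hence
\[
\big\|\E[\bg_i(k)\mid\cF_k]-\nabla F(\by_k)\big\|\le Ku_k,\qquad
|\bg(k)|^2\le(G+Lr_k+Ku_k)^2\le C_1(1+\Lambda_k).
\]
Subtract $\bz$ from \eqref{eq:y} and expand the squared norm. Since
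$\langle\nabla F(\by_k),\by_k-\bz\rangle\ge F(\by_k)-F(\bz)$ by convexity,
\[
\E[r_{k+1}^2\mid\cF_k]\le r_k^2-2\alpha_k\big(F(\by_k)-F(\bz)\big)
+2K\alpha_kr_ku_k+C_1\alpha_k^2(1+\Lambda_k).
\]
Convexity of the square, with weights $\rho$ and $1-\rho$, gives
\[
u_{k+1}^2\le\rho u_k^2+\frac{\alpha_k^2|\bg(k)|^2}{1-\rho}
\le\rho u_k^2+\frac{C_1\alpha_k^2}{1-\rho}(1+\Lambda_k).
\]
Add these two bounds and use
$2K\alpha_kr_ku_k\le\frac{1-\rho}{2}u_k^2+\frac{2K^2}{1-\rho}\alpha_k^2r_k^2$.
This proves \eqref{eq:descent} with $C=4C_1/(1-\rho)$.
\end{proof}

\begin{prop}\label{prop:F}
Let Assumptions~\ref{A1}--\ref{A5} hold, and suppose that $F$ has a minimizer.
Almost surely, all the sequences $\{\bx_i(k)\}$ and $\{\bv_i(k)\}$, $i\in V$,
have one common limit, and this limit minimizes $F$.
\end{prop}

\begin{proof}
We use the standard argument for stochastic quasi-Fej\'er sequences
(see~\cite{cp}). Let $Z$ be a countable dense subset of $\argmin F$. By
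\eqref{eq:descent} and Theorem~\ref{thm:rs}, almost surely
$\|\by_k-\bz\|^2+u_k^2$ converges for every $\bz\in Z$, and
\[
\sum_ku_k^2<\infty,\qquad\sum_k\alpha_k\big(F(\by_k)-\min F\big)<\infty .
\]
Fix such an outcome. Then $u_k\to0$, so $\|\by_k-\bz\|$ converges for every
$\bz\in Z$, and $\{\by_k\}$ is bounded. As $\sum_k\alpha_k=\infty$, we have
$\liminf_kF(\by_k)=\min F$. Some subsequence of $\{\by_k\}$ therefore tends to
a minimizer $\hat\bx$ of $F$. For $\bz\in Z$ it follows that
$\|\by_k-\bz\|\to\|\hat\bx-\bz\|$, whence
$\limsup_k\|\by_k-\hat\bx\|\le2\|\hat\bx-\bz\|$. By density,
$\by_k\to\hat\bx$. Lemma~\ref{lem:window} now gives $\bv_i(k)\to\hat\bx$, and
$\|\bx_i(k+1)-\bv_i(k)\|\le u_{k+1}\to0$.
\end{proof}

It remains to compare the minimizers of $F$ with those of $f$.

\begin{prop}[Main result]\label{prop:main}
Let Assumptions~\ref{A1}--\ref{A5} hold with $\gamma_1,\dots,\gamma_p>0$, and
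fix $\bx^*\in\Xs$. Consider the condition
\begin{equation}\label{eq:unbiased}
\sum_{\iota=1}^{p}\gamma_\iota\nabla f^{(\iota)}(\bx^*)=0,
\end{equation}
which holds in particular if $\bx^*$ minimizes every $f^{(\iota)}$, or if
$\gamma_1=\dots=\gamma_p$.
\begin{itemize}
\item[(a)] If \eqref{eq:unbiased} holds, then with probability $1$ all the
sequences $\{\bx_i(k)\}$ and $\{\bv_i(k)\}$, $i\in V$, converge to a common
random point of $\Xs$.
\item[(b)] If \eqref{eq:unbiased} fails, that event has probability $0$.
\end{itemize}
\end{prop}

\begin{proof}
(a) By convexity, the functions
$D_\iota(\bx)=f^{(\iota)}(\bx)-f^{(\iota)}(\bx^*)
-\langle\nabla f^{(\iota)}(\bx^*),\bx-\bx^*\rangle$ are nonnegative. From
$\nabla f(\bx^*)=0$ and \eqref{eq:unbiased},
\[
f-f(\bx^*)=\sum_{\iota=1}^p D_\iota,\qquad
F-F(\bx^*)=\sum_{\iota=1}^p\gamma_\iota D_\iota .
\]
Both $f$ and $F$ are thus minimized exactly where all the $D_\iota$ vanish. So
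$\argmin F=\Xs$, and Proposition~\ref{prop:F} applies.

(b) No point of $\Xs$ minimizes $F$. Otherwise the argument for (a), applied
at that point, would give $\argmin F=\Xs\ni\bx^*$ and hence
\eqref{eq:unbiased}. Convergence to a common point of $\Xs$ therefore implies
that $\liminf_kF(\by_k)>F(\bz)$ for some $\bz\in\mathbb Q^N$. For a fixed
$\bz$, apply Theorem~\ref{thm:rs} to \eqref{eq:descent} with
\[
\beta_k=C\alpha_k^2,\qquad
\xi_k=C\alpha_k^2+2\alpha_k\big(F(\bz)-F(\by_k)\big)^+,\qquad
\zeta_k=2\alpha_k\big(F(\by_k)-F(\bz)\big)^+ .
\]
On the event $\{\liminf_kF(\by_k)>F(\bz)\}$ we have $\sum_k\xi_k<\infty$ and
$\sum_k\zeta_k=\infty$, so this event is null. Taking the union over
$\bz\in\mathbb Q^N$ finishes the proof.
\end{proof}

\begin{remark}[The four cases of the original theorem]\label{rem:cover}
Propositions 1 and 2 of~\cite{are20} assume that $\bx^*$ minimizes every
partition, with and without strong convexity. Both follow from
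Proposition~\ref{prop:main}(a), for arbitrary positive
$\gamma_1,\dots,\gamma_p$. In the strongly convex case one positive
$\gamma_\iota$ with $\iota\ge1$ suffices, since then $\argmin F=\{\bx^*\}$ and
Proposition~\ref{prop:F} applies. In the merely convex case a partition that
is never sampled must be excluded, as $f^{(1)}=0$, $f^{(2)}(x)=x^2$,
$\gamma_2=0$ shows.

Propositions 5 and 6 of~\cite{are20} concern partitions with no common
minimizer, again with and without strong convexity, and assume
$p<1/\min_{\iota\ge1}\gamma_\iota$. By Proposition~\ref{prop:main}, their
conclusion holds if and only if \eqref{eq:unbiased} does. The inequality on
$p$ is not needed, and it does not imply \eqref{eq:unbiased}
(Example~\ref{ex:bias}). Bias of this kind is known in federated learning as
objective inconsistency~\cite{wang}. If the $\gamma_\iota$ are known, the usual
importance weighting removes it. Dividing $\bg_i(k)$ by $\gamma_{\iota_i(k)}$
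amounts to running SRDO on the functions $f^{(\iota)}/\gamma_\iota$, whose
sampled objective is $f$.
\end{remark}

\section{Conclusion}

Almost sure convergence of SRDO follows from the single inequality
\eqref{eq:descent}. The code, the delay bound and the network enter it only
through the constants $K$ and $\rho$, and the same argument serves whether or
not the partitions are strongly convex or share a minimizer. When every
partition can be sampled, the servers converge to a solution of the original
problem exactly when \eqref{eq:unbiased} holds. We have not treated the rate
estimates of~\cite{are20}, which depend on the constant $\mu$ of the deleted
hypothesis.

\appendix

\subsection{Proof of Lemma~\ref{lem:mix}}

We use Doeblin's argument. By Assumption~\ref{A2}, a product of $Q$
consecutive weight matrices has the form
$\delta\one\mathbf d^T+(1-\delta)\bP$, where $\mathbf d$ is a coordinate vector
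and $\bP$ is row stochastic. Fix $t$. Since stochastic matrices fix $\one$,
induction on $m\ge0$ gives
\[
\Phi(t+mQ,t)=\one\mathbf b_m^T+(1-\delta)^m\bP_m
\]
for some vector $\mathbf b_m$ and row stochastic $\bP_m$. Multiplying on the
left by a stochastic matrix changes only $\bP_m$. Hence the rows of all the
matrices $\Phi(k,t)$ with $k\ge t+mQ$ lie in one closed set of
$\ell_1$-diameter at most $2(1-\delta)^m=2\rho^{mQ}$. As $k\to\infty$ they
therefore converge to a common probability vector $\pi(t)^T$, which lies in
each of these sets. Taking $m=\lfloor(k-t)/Q\rfloor$ proves the bound for
$k\ge t$. For $k<t$ its left side is $1$ and its right side exceeds $2$. The
identity follows by letting $k\to\infty$ in
$\Phi(k,t)=\Phi(k,t+1)\bW(t+1)$.\hfill$\square$

\subsection{Examples Delimiting the Statement}

These examples play no part in the proof. In each of them $N=1$.

\begin{example}[Unequal sampling]\label{ex:bias}
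Let $p=2$, $f^{(1)}(x)=(x-1)^2$, $f^{(2)}(x)=(x+1)^2$ and
$(\gamma_0,\gamma_1,\gamma_2)=(\frac14,\frac12,\frac14)$. Both partitions are
strongly convex, $p<1/\min_\iota\gamma_\iota$, and $\Xs=\{0\}$. By
Proposition~\ref{prop:F}, the iterates converge almost surely to $1/3$.
\end{example}

\begin{example}[Nonuniform consensus]\label{ex:slow}
Let $n=2$, $p=1$, $\gamma_1=1$ and $f(x)=x^2/2$, with two replicas of one
worker each. Let each server receive the gradient at the other's current
estimate. The gradient step multiplies $\bv_1-\bv_2$ by $1+\alpha_k$. Take
$\bW(k)=\mathbf I$ except at an infinite sequence of times, at which
$\bW(k)=\frac12\mathbf I+\frac14\one\one^T$ halves the difference. All positive
weights are at least $\frac14$, and $\Phi(k,t)\to\frac12\one\one^T$ for every
$t$. Since $\sum_k\alpha_k=\infty$, the times can be spaced so that the
difference at least doubles between them. If $\bv_1(0)\ne\bv_2(0)$, the servers
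have no common limit.
\end{example}

\begin{example}[Omitted messages]\label{ex:drop}
Let $n=p=1$, with three pieces each equal to $x^2$. In the three-worker code
of~\cite{tandon}, the second worker sends
$\nabla f^{(1)}_2-\nabla f^{(1)}_3=0$. If only this worker ever answers, every
linear combination of the received messages is zero, and the iterate stays at
its initial value.
\end{example}

\begin{thebibliography}{99}

\bibitem{tandon}
R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding:
Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
arXiv:1612.03301.

\bibitem{are20}
E.~Atallah, N.~Rahnavard, and C.~Enyioha, ``Straggler-robust distributed
optimization with the parameter server utilizing coded gradient,''
arXiv:2007.13688, 2020.

\bibitem{are21}
E.~Atallah, N.~Rahnavard, and C.~Enyioha, ``Straggler-robust distributed
optimization in parameter-server networks,'' arXiv:2108.09173, 2021.

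\bibitem{leenedic}
S.~Lee and A.~Nedi\'c, ``Distributed random projection algorithm for convex
optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~7, no.~2,
2013. arXiv:1211.5611.

\bibitem{lifufu}
T.~Li, K.~Fu, and X.~Fu, ``Distributed stochastic subgradient optimization
algorithms over random and noisy networks,'' arXiv:2008.08796, 2020.

\bibitem{tba}
J.~N. Tsitsiklis, D.~P. Bertsekas, and M.~Athans, ``Distributed asynchronous
deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE
Trans. Autom. Control}, vol.~31, no.~9, pp.~803--812, 1986.

\bibitem{hannahyin}
R.~Hannah and W.~Yin, ``On unbounded delays in asynchronous parallel
fixed-point algorithms,'' arXiv:1609.04746, 2016.

\bibitem{zhu}
F.~Zhu, R.~W. Heath Jr., and A.~Mitra, ``A short and unified convergence
analysis of the SAG, SAGA, and IAG algorithms,'' arXiv:2602.05304, 2026.

\bibitem{alghunaim}
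S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks:
One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{rs}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost
supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{seneta}
E.~Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer,
1981.

\bibitem{cp}
P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate
fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol.~25,
no.~2, pp.~1221--1248, 2015.

\bibitem{wang}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective
inconsistency problem in heterogeneous federated optimization,'' in
\emph{Advances in Neural Information Processing Systems 33}, 2020.

\end{thebibliography}

\end{document}
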